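# The Latent Maximum Entropy Principle Without the Log-Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent maximum entropy (LME) problem is nonconvex, and has been treated by local search among log-linear models. We solve the unrestricted problem globally, up to a tolerance in the constraints, on explicitly listed finite sample spaces. For $T$ distinct observations and $N$ features in $[-1,1]$, a polynomial-time algorithm comes arbitrarily close to the optimal entropy with tolerance $O(\min\{N/T,(\log(2N)/T)^{1/3}\})$. Unless P = NP, this tolerance is optimal whenever $N$ is a power of $T$: up to a constant if $N\le T^{2/3}$ or $N\ge T^2$, and up to $O((\log N)^{1/3})$ in between. The log-linear restriction, in contrast, is NP-hard to approximate on instances that our algorithm solves. We also derive the form of the exact solution. For sparse, well-conditioned samples it is close to the model that maximizes the likelihood of the worst completion of the data.

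## 1 Introduction

Jaynes' maximum entropy (ME) principle [14] is useful because we know what its solution looks like and can compute it. Wang, Rosenfeld, Zhao and Schuurmans [15] extended the principle to incomplete data by letting the model fill in the missing values with its own posterior. The resulting LME constraints are nonlinear. To proceed, they dropped one term of the optimality condition, which leaves a log-linear model, and used an EM procedure, LME-EM, to reach a feasible point. Later work describes the unrestricted problem as hard, regards the log-linear restriction as a good approximation, and keeps the highest-entropy result of several EM runs [16, 17]. Extensions to noisy observations either retain the approximation [5] or change the principle [6]. To our knowledge, no algorithm with a global guarantee has been given for either the unrestricted or the restricted problem.

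In this paper we work with the principle as it was first stated. We give a polynomial-time algorithm whose constraint violation vanishes as the number of distinct observations grows, together with an approximation scheme for arbitrary data (Theorem 1). We prove that the violation is essentially the smallest possible (Theorem 2), and that the log-linear restriction makes the problem harder (Theorem 3). We then describe the exact solution (Theorems 4 and 5). One consequence is that, on a finite space and among sources of full support, exact LME can be consistent only within an ordinary $N$-feature exponential family. Throughout, running times refer to an explicit table of the features on the complete sample space.

## 2 Motivation

The log-linear restriction can lose most of the entropy, even with one feature.

**Example:** Suppose the only observed symbol $y_0$ has two completions, with feature values $0$ and $0.9$. There are $n+2$ other symbols, each with one completion. Of these, $n$ have value $0$ and the other two have values $\pm1$. The LME constraint requires the mean of the feature to equal its conditional mean given $y_0$. For $p_\lambda\propto e^{\lambda f}$ this reads

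$$\frac{2\sinh\lambda}{n+2\cosh\lambda}=\frac{0.9}{1+e^{-0.9\lambda}} .$$

Solutions exist. Each has $\lambda>0$, and therefore $e^\lambda>0.45n$. As $n\to\infty$ both sides tend to $0.9$, so the $n$ symbols of value $0$ carry mass at most $0.1+o(1)$. Hence every feasible log-linear model has entropy at most $(0.1+o(1))\log n$. However, the uniform distribution on all states except the completion of value $0.9$ is also feasible, and its entropy is $\log(n+3)$.

Restarting EM cannot close this gap. We need a method that searches outside the log-linear family.

## 3 A Global Training Algorithm for LME

Let $\mathcal X$ be a finite set of complete states, partitioned into nonempty *fibers* $\mathcal X_y$, $y\in\mathcal Y$. Let $f=(f_1,\dots,f_N):\mathcal X\to[-1,1]^N$ be the features. Write $a_y=\tilde p(y)$ for the empirical distribution and $\alpha=\max_y a_y$, so that $\alpha=1/T$ for $T$ distinct observations. Logarithms are natural, and inputs and outputs of algorithms are rational.

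A *model* $p=(q,r)$ consists of a distribution $q$ on $\mathcal Y$ and a distribution $r_y$ on each fiber. For $x\in\mathcal X_y$ put

$$p(x)=q(y)r_y(x),\qquad u(x)=(q(y)-a_y)\,r_y(x).$$

The LME problem of [15] is to maximize

$$H(p)=-\sum_x p(x)\log p(x) \tag{1}$$

subject to

$$R(p):=E_pf-\sum_y a_y\sum_{x\in\mathcal X_y}r_y(x)f(x)=\sum_x u(x)f(x)=0. \tag{2}$$

The feasible set is compact and contains every model with $q=a$, so the maximum $H^*$ is attained. We call $R(p)$ the *residual* and $\|R(p)\|_\infty$ the *violation*. Allowing a small violation is customary in ME estimation [9].

We permit $q(y)=0$ with $r_y$ still specified. This is harmless. For $t\in[0,1]$ the model $p_t=((1-t)q+ta,\,r)$ satisfies, by concavity,

$$R(p_t)=(1-t)R(p),\qquad H(p_t)\ge(1-t)H(p), \tag{3}$$

and for $t>0$ it gives every observed symbol positive mass.

The problem is a sum over fibers, coupled only by (2) and by normalization. We convexify each fiber separately. An *option* for $y$ is a pair $o=(g,r)$, where $g\ge0$ is a *mass* and $r$ is a distribution on $\mathcal X_y$. Its entropy and residual are

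$$h(o)=-g\log g+gH(r),\qquad \rho(o)=(g-a_y)\sum_x r(x)f(x).$$

A *lottery* assigns to every fiber a finitely supported distribution on options. Its mass, entropy and residual are the sums over $y$ of the corresponding expectations. A fiber is *random* if it has more than one option. A lottery of mass one without random fibers is a model.

Suppose options $(g_j,r_j)$ of one fiber carry total probability $\pi$, and let $E$ denote the conditional average over them. To *merge* them is to replace them by the single option $(g,r)$ with $gr=E[g_jr_j]$, where $r$ is arbitrary if $g=0$. Merging preserves mass and, by concavity, does not decrease entropy. It changes each coordinate of the residual by at most

$$a_y\pi\,\|E[r_j]-r\|_1\le 2a_y\pi. \tag{4}$$

If the $g_j$ lie in an interval of length $\omega$ and $g>0$, then $E[r_j]-r=E[(1-g_j/g)r_j]$, so the change is also at most

$$a_y\omega/g. \tag{5}$$

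Fix accuracies $\varepsilon\in(0,1]$ and $\zeta\in(0,1)$. Put $L=1/\lceil1600\log(2N)/\varepsilon^2\rceil$, and let $D\ge3|\mathcal Y|/\zeta$ be a multiple of $1/L$. Consider lotteries with one option for each mass $g\in\{0,1/D,\dots,1\}$. Encode the option of mass $g$ and its probability $\pi_{yg}$ by $z_{yg}=\pi_{yg}r_{yg}$, so that $\pi_{yg}=\sum_xz_{yg}(x)$. The best feasible lottery of this kind solves

$$\max_{z\ge0}\ \sum_{y,g}\Big(-\pi_{yg}\,g\log g-g\sum_{x\in\mathcal X_y}z_{yg}(x)\log\frac{z_{yg}(x)}{\pi_{yg}}\Big) \tag{6}$$

$$\text{subject to}\quad\sum_g\pi_{yg}=1\ \ (y\in\mathcal Y),\qquad\sum_{y,g}g\,\pi_{yg}=1,\qquad\sum_{y,g,x}(g-a_y)z_{yg}(x)f(x)=0.$$

This maximizes a concave function over a polytope, so it can be solved to accuracy $\zeta/3$ in polynomial time [10]. The algorithm has three steps.

**LME-Round:**

*Relax.* Solve (6) to accuracy $\zeta/3$.

*Merge.* Let $\bar g_y$ be the expected mass of fiber $y$. Merge its heaviest options, of total probability $\min\{1,\bar g_y/L\}$, splitting the probability of one option if necessary.

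*Round.* While at least three fibers are random, choose three of them and two options $o_y,o_y'$ in each. Choose $d\in\mathbb R^3\setminus\{0\}$ such that moving probability $td_y$ from $o'_y$ to $o_y$ in the three fibers preserves total mass and total entropy. Choose the sign of $t$ so that the first-order change of the potential (7) is nonpositive, and move until an option disappears. At the end, merge each remaining random fiber completely.

To define the potential, let $R$ be the current residual and $R^0$ its value when rounding begins. Let $V_i$ be the sum over fibers of the variance of $\rho_i$, and put $\eta=\sqrt{\log(2N)/(24L)}$. Then

$$\Phi=\sum_{i=1}^N\sum_{\pm}\exp\big(\pm\eta(R_i-R_i^0)+12\eta^2V_i\big). \tag{7}$$

The last step adapts pipage rounding [1] guided by a pessimistic estimator [13]. Merging costs a bias of order $\alpha/L$, and rounding costs a fluctuation of order $\sqrt{L\log 2N}$. Balancing the two produces a cube root.

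## 4 Global Optimality

**Theorem 1:** For a finite LME problem with features in $[-1,1]$, the following can be computed deterministically.

(a) A model with $H(p)\ge H^*-\zeta$ and

$$\|R(p)\|_\infty\le\min\{\,2(N+1)\alpha,\ 60(\alpha\log2N)^{1/3}\,\},$$

in time polynomial in the input length and $1/\zeta$.

(b) A model with $H(p)\ge(1-\varepsilon)H^*-\zeta$ and $\|R(p)\|_\infty\le\varepsilon$, in time $(2N)^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ times such a polynomial.

**Proof:** *The relaxation.* Take any feasible model $(q,r)$. Round $q(y)$ at random to a neighboring grid point $Q$ with $EQ=q(y)$, and keep $r_y$. The resulting lottery is feasible for (6). Fiber $y$ loses no entropy if $q(y)=0$, and otherwise loses

$$E[Q\log(Q/q(y))]\le\operatorname{Var}(Q)/q(y)\le1/D.$$

So the first step returns a lottery with mass one, residual zero and entropy at least $H^*-2\zeta/3$. Later steps preserve mass and do not decrease entropy. It remains to control the residual.

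*The rounding step.* Suppose that, when rounding begins,

$$\text{every random fiber has } a_y\le L \text{ and all its masses at most } L. \tag{8}$$

We claim that rounding changes each coordinate of the residual by at most $\varepsilon/2$.

By (8), the options of random fibers satisfy $|\rho_i|\le L$ and $\rho_i^2\le L(g+a_y)$. Hence $V_i\le2L$, and initially $\Phi\le2Ne^{24\eta^2L}=(2N)^2$. Also $\eta L\le1/48$.

Consider one move and one coordinate $i$. The mean $\bar\rho_y$ of $\rho_i$ in fiber $y$ changes by

$$\Delta_y=td_y\big(\rho_i(o_y)-\rho_i(o'_y)\big),\qquad|\Delta_y|\le2L.$$

Its variance changes by $k_y\Delta_y-\Delta_y^2$, where $k_y=\rho_i(o_y)+\rho_i(o_y')-2\bar\rho_y$ and $|k_y|\le4L$. The corresponding exponents in (7) therefore change by $A-12\eta^2\sum_y\Delta_y^2$, where

$$A=\eta\sum_y(\pm1+12\eta k_y)\Delta_y .$$

The sums run over three fibers. Thus $|A|\le2\eta\sum_y|\Delta_y|\le1/4$ and $A^2\le12\eta^2\sum_y\Delta_y^2$. Since $e^{A-A^2}\le1+A$ for $|A|\le1/2$, each term of $\Phi$ is multiplied by at most $1+A$. Each $A$ is linear in $t$, so $\Phi$ increases by at most its first-order change, which is nonpositive.

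Every move removes an option, so the loop ends after polynomially many moves. At that point $\Phi\le(2N)^2$ gives

$$|R_i-R_i^0|\le2\log(2N)/\eta<10\sqrt{L\log2N}\le\varepsilon/4.$$

Merging the last two fibers costs at most $4L\le\varepsilon/4$ by (4). This proves the claim.

*Part (a).* The first bound follows from a Shapley–Folkman argument, as in [4]. Fix the options returned by the relaxation (run with $\varepsilon=1$) and maximize entropy over their probabilities. This is a linear program with $|\mathcal Y|+N+1$ equality constraints. An optimal vertex has at most that many positive coordinates, so at most $N+1$ fibers are random. Merging them gives violation at most $2(N+1)\alpha$.

For the second bound take $\varepsilon=30(\alpha\log2N)^{1/3}$. If $\varepsilon>1$ there is nothing to prove, because no violation exceeds $2$. Otherwise $L\ge\varepsilon^2/(3200\log2N)$, which gives $\alpha\le\varepsilon L/8$. Run LME-Round. By (4), the merge step costs at most

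$$\sum_y2a_y\bar g_y/L\le2\alpha/L\le\varepsilon/4.$$

If a fiber remains random, its merged option has probability $\bar g_y/L$ and hence mass at most $L$. Its other options are no heavier. So (8) holds, and the final violation is at most $\varepsilon$.

*Part (b).* Put $\tau=\varepsilon L/8$ and $\omega=L/\lceil8/\varepsilon^2\rceil$, and take $D$ to be a multiple of $1/\omega$. By (3) there is a feasible model $(q',r)$ with $q'\ge\varepsilon a$ and entropy at least $(1-\varepsilon)H^*$. Guess the set

$$K=\{y:\ a_y>\tau,\ \max(a_y,q'(y))>L\}$$

and the integers $j_y=\lfloor q'(y)/\omega\rfloor$ for $y\in K$. The set $K$ has at most $2/L$ elements, taken from a known set of at most $1/\tau$ symbols, and $\sum j_y\le1/\omega$. The number of guesses is therefore at most

$$(4e/\varepsilon)^{2/L}\binom{1/\omega+2/L}{2/L}=(2N)^{O(\varepsilon^{-2}\log(2/\varepsilon))}.$$

Add the following restrictions to (6). For $y\in K$, allow only masses in $[j_y\omega,(j_y+1)\omega]$ and require $\bar g_y\ge\varepsilon a_y$. For $y\notin K$ with $a_y>\tau$, allow only masses at most $L$. All these endpoints are multiples of $1/D$. So for the correct guess, the random grid rounding of $(q',r)$ remains feasible.

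Merge the fibers in $K$ completely, at cost at most $|K|\omega/\varepsilon\le\varepsilon/4$ by (5). Apply the merge step only to fibers with $a_y\le\tau$, at cost at most $2\tau/L=\varepsilon/4$. Now (8) holds, and rounding gives total violation at most $\varepsilon$. Over all guesses, return the model of highest entropy among those with violation at most $\varepsilon$.

*Precision.* Masses and residuals are kept as exact rationals. Option entropies are replaced by rational approximations, at total cost at most $\zeta/3$. Each direction $d$ depends only on the options and not on their probabilities, so bit lengths grow additively over the moves. Evaluating (7) to polynomial precision increases the final $\Phi$ by a factor arbitrarily close to one, which the strict inequality above absorbs. ∎

## 5 Hardness

We first show that the tolerance in Theorem 1(a) is needed. For $\gamma>0$ define

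$$\varepsilon_\gamma(T)=\begin{cases}T^{\gamma-1},&\gamma\le2/3,\\ T^{-1/3},&2/3<\gamma<2,\\ (\log T/T)^{1/3},&\gamma\ge2.\end{cases}$$

With $N\le T^\gamma$ features, Theorem 1(a) achieves violation $O(\varepsilon_\gamma(T))$ in the first and third cases. In the second it is within a factor $O((\log T)^{1/3})$.

**Theorem 2:** Assume P ≠ NP, and fix $\xi\in(0,1)$ and a rational $\gamma>0$. There is $c>0$ such that no polynomial-time algorithm, given $T$ distinct observations and at most $T^\gamma$ features in $[-1,1]$, always returns a model with entropy at least $\xi H^*$ and violation at most $c\,\varepsilon_\gamma(T)$. This holds even when every fiber has at most two states.

**Proof:** By [3], for every constant factor there is a degree bound $d$ such that approximating a maximum independent set within that factor is NP-hard in graphs of maximum degree $d$. Choose $d$ for the factor $\xi/4$. Let $G$ be such a graph on $k$ vertices, with $k$ large.

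*Sign vectors.* For an integer $1\le b\le k$ we need a family $\Sigma\subset\{\pm1\}^{dk}$ with

$$\max_{\sigma\in\Sigma}|\langle\sigma,e\rangle|\ge\sqrt{b/(6dk)}\,\|e\|_1\quad\text{for all }e\in\mathbb R^{dk}. \tag{9}$$

For $b=1$, truncate the rows of a Hadamard matrix whose order lies in $[dk,2dk)$. The left side is then at least $\|e\|_2$, which gives (9). This use of Hadamard matrices comes from discrepancy hardness [7].

For $b>1$, take a four-wise independent family of $O((dk)^2)$ sign vectors, which can be built in polynomial time [2]. Split the coordinates into $b$ blocks of size at most $2dk/b$, and close the family under sign changes of whole blocks. For a random member of the original family, the signed sum $S$ over a block $B$ has $ES^2=\|e_B\|_2^2$ and $ES^4\le3\|e_B\|_2^4$. Hölder's inequality gives

$$E|S|\ge\|e_B\|_2/\sqrt3\ge\sqrt{b/(6dk)}\,\|e_B\|_1.$$

Summing over blocks and aligning their signs proves (9), with $|\Sigma|=O(2^bk^2)$.

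*Parameters.* We will use $|\Sigma|+1$ features.

- For $\gamma\le2/3$, take $b=1$ and $T=\lceil(2dk)^{1/\gamma}\rceil$.
- For $2/3<\gamma<2$, use the choice for $\gamma=2/3$.
- For $\gamma\ge2$, take $b=\lceil\frac12\log_2k\rceil$ and $T=\lceil k^{3/2}b^{-1/2}\rceil$.

In each case $|\Sigma|+1\le T^\gamma$, $k/T\to0$, and

$$\varepsilon_\gamma(T)=O\big(\min\{k/T,\sqrt{b/k}\}\big). \tag{10}$$

*The instance.* We try every value of an integer $\iota\le k$, so we may assume that $\iota$ is the independence number of $G$. In particular $\iota\ge k/(d+1)$. Put $t_0=1/(d+4)$.

Each vertex $v$ is an observed symbol with fiber $\{v^+,v^-\}$. There are $T-k$ further observed singleton fibers, on which all features vanish. The unobserved fibers are singletons: one state $s_{vw}$ for each edge, and $n$ *bulk* states. Let $t$ denote the total bulk mass of a model. For each edge put

$$e_{vw}=u(v^+)+u(w^+)-u(s_{vw})-t/k,$$

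and pad $e$ with zeros to length $dk$. Since $u=p$ on unobserved fibers, $t$ and $e$ are linear in $u$. Define the features by requiring their residuals to be

$$\sum_vu(v^-)+\frac{\iota\,t}{Tt_0}\qquad\text{and}\qquad\frac{\langle\sigma,e\rangle}{d}\quad(\sigma\in\Sigma). \tag{11}$$

For large $k$, all feature values lie in $[-1,1]$.

Let $n_0$ be the number of states outside the bulk, and take $n=(2n_0)^{\lceil2/(\xi t_0)\rceil}$. The instance has polynomial size, and every model satisfies

$$H(p)\le t\log n+\log(2n_0)\le(t+\xi t_0/2)\log n. \tag{12}$$

*A good model exists.* Take an independent set of size $\iota$. Give its vertices mass $0$ and posterior concentrated on $v^-$. Give the other vertices mass $1/T+t_0/k$ and posterior concentrated on $v^+$. Give each $s_{vw}$ mass $0$ or $t_0/k$, so that $e_{vw}=0$. Spread mass $t_0$ uniformly on the bulk. This uses mass at most $k/T+(2+d/2)t_0\le1$, and the rest goes to the featureless symbols. All the residuals (11) vanish, so $H^*\ge t_0\log n$.

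*Decoding.* Suppose a model has entropy at least $\xi H^*$ and violation at most $\varepsilon=c\,\varepsilon_\gamma(T)$. By (12), $t\ge\xi t_0/2$. Let $I=\{v:q(v)<1/T\}$. Since $\sum_vu(v^-)\ge-|I|/T$, the first residual gives

$$|I|\ge\xi\iota/2-\varepsilon T.$$

An edge with both ends in $I$ has $e_{vw}\le-t/k$. By (9), the number of such edges is at most

$$\frac kt\|e\|_1\le\frac{k\,d\,\varepsilon}{t}\sqrt{6dk/b}.$$

By (10), this number and $\varepsilon T$ are both $O(ck)$. For small enough $c$ their sum is at most $\xi\iota/4$. Deleting one end of each such edge from $I$ leaves an independent set of size at least $\xi\iota/4$. ∎

Next we turn to the restricted problem. Let $H^{\rm ll}$ be the supremum of the entropies of feasible models of the form $p_\lambda=e^{\lambda\cdot f}/Z_\lambda$.

**Theorem 3:** Assume P ≠ NP, and fix $\xi,\beta\in(0,1)$. Consider instances that have $T$ distinct observations, at most $T^\beta$ features in $[-1,1]$, and a feasible log-linear model. No polynomial-time algorithm always returns a parameter $\lambda$ with $H(p_\lambda)\ge\xi H^{\rm ll}$ and violation at most $T^{-\beta}$.

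For $\beta<1/2$ and large $T$, Theorem 1(a) solves the unrestricted problem on these same instances with a smaller violation.

**Proof:** Take a 3-CNF formula with $m$ clauses and $k\le3m$ variables, with $m$ large. Put $T=2m^{\lceil3/\beta\rceil}$. Let $n$ be the least power of two with $(\xi/2)\log n>\log(15T)$. Put $\eta=1/(2\log_2n)$ and $c=1/(28m)$.

The states are divided into groups $0,1,\dots,m$. The features are the $m+1$ group indicators and $f_0,f_1,\dots,f_k$, so there are at most $T^\beta$ of them. Values of $f_0,\dots,f_k$ not specified below are zero.

Group $0$ consists of $T/2$ copies of a pair of fibers. The first is observed, and has $n$ *bulk* states and one state with $f_0=1$. The second is unobserved, and has one state with $f_0=-1$.

Group $j\ge1$ consists of $T/(2m)$ copies of an observed fiber and an unobserved twin. Each of the two has a *default* state and one state for each literal of clause $j$. A state for a positive or negative literal of variable $i$ has $f_i=1$ or $f_i=-1$ respectively. The observed default state has $f_0=\eta$, and all states of the twin have $f_0=\eta c$.

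Consider a log-linear model with coefficients $\lambda_0,\dots,\lambda_k$ on $f_0,\dots,f_k$. Let $\pi_j$ be the conditional probability of the unobserved part of group $j$. Let $\mu\ge0$ be the posterior mean of $f_0$ in an observed fiber of group $0$, and let $d_j$ be the posterior probability of the default state in an observed fiber of group $j$. If every group has its empirical mass, then minus the residual of $f_0$ equals

$$\Delta=\frac12\pi_0(\mu+1)+\frac{\eta}{2m}\sum_{j=1}^m\pi_j(d_j-c). \tag{13}$$

The indicator features control the group masses. So any log-linear model with violation at most $T^{-\beta}\le m^{-3}$ has $|\Delta|\le(m+2)m^{-3}$.

Suppose the formula is satisfiable. Set $\lambda_0=0$, and choose the indicator coefficients so that each group has its empirical mass. Twin fibers then have equal conditional distributions, so the residuals of $f_1,\dots,f_k$ vanish for all $\lambda_1,\dots,\lambda_k$. Move $(\lambda_1,\dots,\lambda_k)$ from zero along the $\pm1$ vector of a satisfying assignment. At zero we have $d_j=1/4$, so $\Delta>0$. Along the ray every $d_j\to0$, so

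$$\Delta\to\frac1{2(n+1)}-\frac{\eta c}4<0.$$

At some point $\Delta=0$, and the model is feasible. It is uniform on group $0$, which has mass $1/2$. Hence $H^{\rm ll}\ge\frac12\log n$, and the algorithm must return a model of entropy greater than $\log(15T)$.

We show that this model yields a satisfying assignment. If $|\lambda_0|>2\log n$, the bulk states have total mass at most $1/n$. There are $5T$ other states, so the entropy would be at most $\log(10T)+(\log n)/n<\log(15T)$. Therefore $|\lambda_0|\le2\log n$, that is, $e^{\eta|\lambda_0|}\le2$. It follows that $\pi_j\in[1/3,2/3]$ for $j\ge1$.

Set variable $i$ true exactly when $\lambda_i>0$. If clause $j$ were false, then $d_j\ge\frac{1/2}{1/2+3}=\frac17$, and (13) would give

$$\Delta\ge\frac\eta{2m}\Big(\frac1{21}-\frac23mc\Big)=\frac{\eta}{84m}.$$

Since $1/\eta=O(\log m)$, this exceeds $(m+2)m^{-3}$ for large $m$, a contradiction. The algorithm would thus find a satisfying assignment whenever one exists. ∎

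## 6 The Exact Solution

We now describe the model that the principle selects. An *affine function* means a function $s=\nu+\lambda\cdot f$ on $\mathcal X$. The next result keeps the term that was dropped in [15].

**Theorem 4:** Let $p=(q,r)$ solve (1)–(2). Then $q(y)>0$ for every observed $y$. Moreover there is an affine function $s$ such that, for every $x\in\mathcal X_y$ with $p(x)>0$,

$$\log p(x)=\bar s_y+\Big(1-\frac{a_y}{q(y)}\Big)\big(s(x)-\bar s_y\big),\qquad\bar s_y=\sum_xr_y(x)s(x). \tag{14}$$

**Proof:** If $q(y)=0<a_y$, then $H(p_t)$ in (3) has derivative $+\infty$ at $t=0$, which contradicts optimality. If $q(y)=a_y>0$, then $r_y$ does not enter (2), so it is uniform. Call such a fiber *matched*.

Let $W$ be the space of vectors $v$ that vanish outside the support of $p$ and are constant on each matched fiber. For small $t$, the vector $u+tv$ determines masses $q(y)+t\sum_{x\in\mathcal X_y}v(x)$. It also determines the posteriors on unmatched fibers, by normalization. On matched fibers we keep the uniform posterior. The result is a feasible model provided that $\sum_xv(x)(1,f(x))=0$.

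The derivative of the entropy at $t=0$ is $\sum_xv(x)G(x)$, where

$$G(x)=-\log q(y)-1+H(r_y)-\frac{q(y)}{q(y)-a_y}\big(\log r_y(x)+H(r_y)\big),$$

with the last term omitted on matched fibers. The constraints on $v$ are linear, so there is an affine $s$ with $\sum_xv(x)(G(x)+1+s(x))=0$ for all $v\in W$.

Taking $v=r_y$ gives $\log q(y)=H(r_y)+\bar s_y$, which proves (14) on matched fibers. On unmatched fibers, coordinate vectors give

$$\log r_y(x)+H(r_y)=\big(1-a_y/q(y)\big)\big(s(x)-\bar s_y\big).$$

Adding the two identities proves (14). ∎

On its support, the posterior is thus proportional to $e^{s}$ raised to the power $1-a_y/q(y)$. The log-linear approximation sets this power to one. It is in fact zero where the model matches the data, and negative where the model gives a symbol less than its empirical frequency.

Let $\bar f(y)$ be the uniform average of $f$ over $\mathcal X_y$.

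**Corollary:** Let $P$ have full support on $\mathcal Y$. Suppose that empirical distributions $a^{(T)}$ and the marginals $q^{(T)}$ of corresponding LME solutions both converge to $P$. Then $P(y)=|\mathcal X_y|\exp(\nu+\lambda\cdot\bar f(y))$ for some $\nu,\lambda$.

**Proof:** Put $J(q)=H(q)+\sum_yq(y)\log|\mathcal X_y|$, the largest entropy of a model with marginal $q$. Suppose $\sum_yv(y)(1,\bar f(y))=0$ and $P+v>0$. For large $T$, the marginal $a^{(T)}+v$ with uniform posteriors is feasible, so $J(a^{(T)}+v)\le J(q^{(T)})$. In the limit, $J(P+v)\le J(P)$. Hence $\nabla J(P)$ lies in the span of $1$ and the coordinates of $\bar f$. ∎

In applications such as language modeling, the sample covers only a small part of $\mathcal Y$. In that regime the problem with exact constraints is almost convex. Let

$$M=\sum_ya_y\operatorname{conv}f(\mathcal X_y)$$

be the set of feature means of all randomized completions of the sample. Let $p^\circ$ maximize $H(p)$ subject to $E_pf\in M$, and let $\delta$ be the mass that $p^\circ$ gives to the observed fibers. Let $\kappa$ be the least number such that $s(x)^2\le\kappa E_{p^\circ}s^2$ for all affine $s$ and all $x$ in the support of $p^\circ$.

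**Theorem 5:** If $\kappa\delta\le1/2$, then $H(p^\circ)-2\delta\le H^*\le H(p^\circ)$, and every LME solution $p^*$ satisfies $D(p^*\|p^\circ)\le2\delta$.

**Proof:** Every feasible model has $E_pf\in M$. The Pythagorean inequality for entropy maximization on a convex set [8] gives

$$H(p^*)+D(p^*\|p^\circ)\le H(p^\circ).$$

It remains to find a feasible model with entropy at least $H(p^\circ)-2\delta$.

Let $S$ be the union of the observed fibers, and take expectations and norms under $p^\circ$. Every affine $s$ satisfies $E[s^21_{S^c}]\ge(1-\kappa\delta)\|s\|^2\ge\|s\|^2/2$. So there is an affine $\varphi$ with

$$E[\varphi s1_{S^c}]=E[s1_S]\quad\text{for all affine }s.$$

Taking $s=\varphi$ gives $\|\varphi\|^2/2\le\delta\sqrt\kappa\,\|\varphi\|$. Hence $|\varphi|\le2\kappa\delta\le1$ on the support of $p^\circ$. Therefore $p'=p^\circ(1+\varphi)1_{S^c}$ is a distribution with the same feature means as $p^\circ$, and

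$$D(p'\|p^\circ)\le\chi^2(p'\|p^\circ)=\delta+E[\varphi^21_{S^c}]=\delta+E[\varphi1_S]\le2\delta.$$

For small $t$ of either sign, $p^\circ+t(p'-p^\circ)$ is admissible in the problem defining $p^\circ$. Thus $\sum_x(p'-p^\circ)\log p^\circ=0$, which means $H(p')=H(p^\circ)-D(p'\|p^\circ)$.

Finally, $p'$ gives the observed fibers no mass, so we may choose their posteriors to represent $E_{p^\circ}f$ as a point of $M$. The resulting model is feasible. ∎

The model $p^\circ$ is known from robust Bayes theory [11] and from maximin estimation with coarse data [12]. The minimax theorem gives

$$-H(p^\circ)=\sup_\lambda\ \sum_ya_y\min_{x\in\mathcal X_y}\log p_\lambda(x). \tag{15}$$

Since $E_{p^\circ}f\in M$, the sum in (15) is at most $E_{p^\circ}\log p_\lambda=-H(p^\circ)-D(p^\circ\|p_\lambda)$. So $p^\circ=p_\lambda$ whenever $\lambda$ attains the supremum. In that case, under the hypothesis of Theorem 5, the LME solution is close to a log-linear model after all. Its parameter is fitted to the *least* likely completion of each observation, whereas LME-EM fits the sum over completions.

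## 7 Examples Revisited

In the example of Section 2, an exact solution has entropy at least $\log(n+3)$ on $n+4$ states. It is therefore asymptotically uniform, and $q(y_0)\to0$. The power $1-1/q(y_0)$ in (14) tends to $-\infty$, which explains why replacing it by one fails so badly.

Now consider the example that motivates [15]. A real height $Y$ has a hidden label $C\in\{1,2\}$, and the features are $y1_{C=c}$ and $y^21_{C=c}$. Assume the sample variance is positive, and let $g$ be the Gaussian density with the sample mean and variance. Adding the constraints over $c$ shows that every feasible density $p$ has the same first two moments of $Y$ as $g$. Consequently

$$H(p)=H(g)+\log2-D\big(p\,\|\,g\times\mathrm{Unif}\{1,2\}\big).$$

The product $g\times\mathrm{Unif}\{1,2\}$ is itself feasible. It is therefore the unique LME solution, however bimodal the data are. Nontrivial Gaussian mixtures found by EM are feasible but never optimal.

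A later formulation adds the condition that the observed and hidden variables are not independent [16]. This does not change the supremum here. Take a bounded continuous $\varphi\ne0$ that vanishes at the data points and is orthogonal to $1,y,y^2$ under $g$. For small $t\neq0$, the densities $g(y)(\frac12\pm t\varphi(y))$ define a feasible model in which $Y$ and $C$ are dependent. Its entropy tends to $H(g)+\log2$ as $t\to0$.

## 8 Conclusion

On explicitly listed finite spaces with bounded features, the LME problem can be solved globally in polynomial time, up to a tolerance that is essentially optimal unless P = NP. The log-linear restriction can discard most of the entropy, and it is NP-hard to approximate at tolerances where the original problem is tractable. The exact principle uses the hidden variables to weaken the constraints, and for sparse, well-conditioned samples it nearly coincides with maximin likelihood. These results do not contradict the experiments in [16], which concern a different estimator, namely the highest-entropy result of finitely many EM runs. Two questions remain: whether the factor $(\log N)^{1/3}$ is needed for $T^{2/3}<N<T^2$, and which structured sample spaces allow LME-Round to run without listing their states.
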